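# Bilevel Imaging Learning Problems as Convex Programs: Hidden Convexity and Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilevel learning of spatially dependent regularization weights in function space, without smoothing the lower-level problem. For second-order total generalized variation (TGV) and any training set of $N$ image pairs, we compute the lower semicontinuous envelope of the training loss in the strong $L^r$ topology of the weights, $1\le r<\infty$, and prove that it is convex. Every local minimizer is therefore global, also in the presence of convex penalties. Without penalties, the optimal loss is the value of a semidefinite program of order at most $3N$, and optimal weights are characterized by a necessary and sufficient system with an $N\times N$ multiplier. For total variation and one training pair, we determine the closure of the set of attainable reconstructions and derive a dual problem without duality gap. On a fixed pixel grid, in contrast, the total variation problem is NP-hard.

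**Key words.** Bilevel optimization, total generalized variation, spatially dependent weights, hidden convexity, semidefinite programming.

**AMS subject classifications.** 49J45, 49K99, 90C22, 90C33, 68U10

## 1. Introduction

Bilevel learning selects the parameters of a variational imaging model by minimizing the reconstruction error on a training set. The approach was developed for total variation (TV) and related models in [8, 16], and was later extended to TGV [9] and to spatially dependent weights [4, 13, 18].

The resulting problems are nonsmooth and nonconvex, and their theory has concentrated on existence and stationarity. For discrete images, M-stationarity was established in [10]. De los Reyes [7] rewrote TV and TGV learning as mathematical programs with complementarity constraints (MPCC). Under qualification hypotheses he obtained M-stationarity and, for TV, also S-stationarity and second-order sufficient conditions. He left the unsmoothed problem in function space open. All these conditions are local: they do not say how far a stationary weight is from the best one.

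In function space, existence is usually enforced by Sobolev penalties [4, 13, 18] or by restricting the weights to partitions [5]. A general relaxation framework based on Mosco convergence is given in [6]. We know of no earlier characterization of the global optimum.

In this paper we show that the TGV problem in function space is a convex problem in disguise. Let $\mathcal J(\alpha,\beta)$ be the training loss as a function of the two weights, and let $(\alpha_t,\beta_t)$, $0\le t\le1$, be any segment of weights. Our main result (Theorem 3.2) implies that there are weights $\beta^k\to\beta_t$, strongly in every $L^r$ with $r<\infty$, such that
$$\lim_{k\to\infty}\mathcal J(\alpha_t,\beta^k)\le(1-t)\,\mathcal J(\alpha_0,\beta_0)+t\,\mathcal J(\alpha_1,\beta_1). \tag{1.1}$$
The images are arbitrary elements of $L^2$, and no hypothesis on active sets is needed.

It follows that local minimizers are global (Theorem 4.1). Moreover, the optimal value is that of a small semidefinite program, whose multipliers give a necessary and sufficient optimality system (Theorem 4.2). For TV with one training pair we obtain a different exact convex formulation (Theorem 5.2), while the corresponding MPCC of [7] is NP-hard (Theorem 5.3).

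Several ideas come from other fields. Camar-Eddine and Seppecher [3] showed that high-contrast elastic composites in three dimensions produce arbitrary nonlocal quadratic energies that vanish on rigid motions. Laminates with prescribed soft modes go back to Milton and Cherkaev [17]. Our construction is in this spirit, but it must be planar, fit into an $L^r$-small perturbation of a given weight, and keep given dual variables feasible. The lifting to Gram matrices is borrowed from performance estimation [11], and the dual problem for TV resembles the one used in Bayesian persuasion [15].

The paper is organized as follows. Section 2 states the problem and its convex counterpart. Section 3 contains the construction and the main theorem, and Section 4 the optimality conditions. Total variation is treated in Section 5. Section 6 discusses the scope of the results.

## 2. Problem Statement and Reformulation

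Let $\Omega\subset\mathbb R^2$ be bounded, open and convex, and let $H=L^2(\Omega)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $H_0$ for the orthogonal complement of the affine functions and $\Pi$ for the projection onto $H_0$. Euclidean and Frobenius norms are denoted by $|\cdot|$, the symmetrized gradient by $E$, and the symmetrized tensor product by $\odot$. "Smooth" means smooth on $\overline\Omega$. The admissible weights are
$$\mathcal W=\{\alpha\in C(\overline\Omega):\ \alpha>0\text{ on }\overline\Omega\}.$$

### 2.1. Bilevel Second Order Total Generalized Variation

For $\alpha,\beta\in\mathcal W$, a smooth function $u$ and a smooth vector field $w$, put
$$\mathcal R_{\alpha,\beta}(u,w)=\int_\Omega\alpha|\nabla u-w|+\beta|Ew|\,dx .$$
Define
$$K_{\alpha,\beta}=\{p\in H:\ \langle p,u\rangle\le\mathcal R_{\alpha,\beta}(u,w)\text{ for all smooth }u,w\},\qquad 
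\mathrm{TGV}_{\alpha,\beta}(u)=\sup_{p\in K_{\alpha,\beta}}\langle p,u\rangle .$$
The set $K_{\alpha,\beta}$ is closed, convex, symmetric and contained in $H_0$. The next lemma shows that $\mathrm{TGV}_{\alpha,\beta}$ is the usual weighted functional [2, 13].

**Lemma 2.1.** *A function $p\in H$ belongs to $K_{\alpha,\beta}$ if and only if there are a measurable vector field $q$ and a measurable symmetric matrix field $M$, with $|q|\le\alpha$ and $|M|\le\beta$, such that*
$$\langle p,u\rangle=\int_\Omega q\cdot\nabla u,\qquad\int_\Omega q\cdot w=\int_\Omega M:Ew\qquad\text{for all smooth }u,w. \tag{2.1}$$
*Moreover, $K_{\alpha,\beta}$ is the closure in $H$ of $\{\operatorname{div}^2M:\ M\in C_c^\infty,\ |M|\le\beta,\ |\operatorname{div}M|\le\alpha\}$.*

*Proof.* Clearly (2.1) implies $p\in K_{\alpha,\beta}$. For the converse, extend $(\nabla u-w,Ew)\mapsto\langle p,u\rangle$ to the weighted $L^1$ space by the Hahn–Banach theorem.

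After extension by zero, (2.1) reads $p=-\operatorname{div}q$ and $q=-\operatorname{div}M$ in $\mathbb R^2$. Contract $M$ slightly towards an interior point of $\Omega$ and mollify. Since the weights are positive and uniformly continuous, multiplication by a factor tending to one restores the bounds. ∎

The Poincaré inequality $\|\Pi u\|\le c_\Omega\mathrm{TGV}_{1,1}(u)$ (see [1]) gives
$$p\in K_{\alpha,\beta}\quad\text{whenever } p\in H_0\text{ and }\alpha,\beta\ge c_\Omega\|p\|. \tag{2.2}$$

Given noisy images $f_1,\dots,f_N\in H$ and clean images $g_1,\dots,g_N\in H$, the learning problem is
$$\begin{aligned}&\underset{\alpha,\beta\in\mathcal W}{\text{minimize}}&&\mathcal J(\alpha,\beta)=\frac12\sum_{i=1}^N\|S_{\alpha,\beta}f_i-g_i\|^2,\\ &\text{where}&&S_{\alpha,\beta}f=\operatorname*{arg\,min}_{u\in H}\ \frac12\|u-f\|^2+\mathrm{TGV}_{\alpha,\beta}(u).\end{aligned} \tag{2.3}$$

The lower-level solution $u=S_{\alpha,\beta}f$ is characterized by $p=f-u\in K_{\alpha,\beta}$ and $\langle p,u\rangle=\mathrm{TGV}_{\alpha,\beta}(u)$. For any $p\in K_{\alpha,\beta}$, the lower-level energy is bounded below by $\langle p,f\rangle-\frac12\|p\|^2$. Strong convexity thus yields the duality gap estimate
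$$\tfrac12\|S_{\alpha,\beta}f-v\|^2\le\tfrac12\|v-(f-p)\|^2+\mathrm{TGV}_{\alpha,\beta}(v)-\langle p,v\rangle,\qquad v\in H,\ p\in K_{\alpha,\beta}. \tag{2.4}$$

### 2.2. The Lifted Convex Program

The reconstructions $u_i=S_{\alpha,\beta}f_i$ and residuals $p_i=f_i-u_i$ satisfy
$$|\langle p_j,u_i\rangle|\le\mathrm{TGV}_{\alpha,\beta}(u_i)=\langle p_i,u_i\rangle\qquad\text{for all }i,j.$$
These inequalities, as well as the loss, are affine in $p=(p_1,\dots,p_N)$ and in the Gram matrix $\Gamma(p)=(\langle p_i,p_j\rangle)_{ij}$. We replace $\Gamma(p)$ by a symmetric matrix variable $X$ and set
$$\mathcal F=\big\{(p,X):\ p\in H_0^N,\ X\succeq\Gamma(p),\ \ |\langle p_j,f_i\rangle-X_{ij}|\le\langle p_i,f_i\rangle-X_{ii}\ \text{ for all }i,j\big\},$$
$$\ell(p,X)=\frac12\sum_{i=1}^N\Big(\|f_i-g_i\|^2-2\langle f_i-g_i,p_i\rangle+X_{ii}\Big),$$
$$V(\alpha,\beta)=\min\big\{\ell(p,X):\ (p,X)\in\mathcal F,\ p_1,\dots,p_N\in K_{\alpha,\beta}\big\}. \tag{2.5}$$

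The set $\mathcal F$ is closed, convex and contains $(0,0)$. On it $\|p_i\|^2\le X_{ii}\le\langle p_i,f_i\rangle$, so that
$$\|p_i\|\le\|f_i\|,\qquad X_{ii}\le\|f_i\|^2 . \tag{2.6}$$
Hence the minimum in (2.5) exists.

Since $\mathcal R_{\alpha,\beta}$ is linear in the weights, the relation $p_i\in K_{\alpha,\beta}$ is jointly convex in $(p_i,\alpha,\beta)$. Therefore **$V$ is convex**. Inserting the true residuals with $X=\Gamma(p)$ shows that $V\le\mathcal J$.

## 3. Convexity of the Relaxed Loss

### 3.1. Small Perturbations of the Second-Order Weight

If a finite set $\mathcal P$ is contained in $K_{\alpha,\beta}$, then $\mathrm{TGV}_{\alpha,\beta}(v)\ge\max_{p\in\mathcal P}|\langle p,v\rangle|$. We show that a small change of $\beta$ makes this bound almost an equality near any prescribed image.

**Proposition 3.1.** *Let $\alpha,\beta\in\mathcal W$, let $\mathcal P\subset K_{\alpha,\beta}$ be finite and nonempty, and let $v\in H$, $1\le r<\infty$ and $\varepsilon>0$. There are $\beta'\in\mathcal W$ and smooth $v',w'$ such that*
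$$\|\beta'-\beta\|_{L^r}\le\varepsilon,\qquad\|v'-v\|\le\varepsilon,\qquad\mathcal P\subset K_{\alpha,\beta'},\qquad\mathcal R_{\alpha,\beta'}(v',w')\le\max_{p\in\mathcal P}|\langle p,v'\rangle|+\varepsilon .$$

It helps to view $w$ as a displacement and $\beta$ as the strength of a material. In a thin layer around the edges of $v$, we replace the material by stiff hexagons joined by bars. Apart from rigid motions, this linkage has exactly one free motion, which is close to $\nabla v'$. It therefore makes $v'$ cheap while resisting all other deformations.

We use the Poincaré–Korn inequality [20]. For a bounded connected Lipschitz domain $D$ and $h>0$,
$$\min_\rho\|w-\rho\|_{L^1(hD)}\le C_D\,h\,\|Ew\|_{L^1(hD)}, \tag{3.1}$$
where $\rho$ ranges over the rigid motions $\rho(x)=d+\omega x^\perp$. We call $\omega$ the rotation rate of $\rho$.

*Proof.* By density we may assume that $v$ is a finite linear combination of indicators of closed squares in $\Omega$. Let $\Sigma\subset\Omega$ be a nonempty connected finite union of segments containing their boundaries. Let $v_\delta$ be the mollification of $v$ at scale $\delta$. Then $\nabla v_\delta$ is supported within distance $\delta$ of $\Sigma$, and
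$$|\nabla v_\delta|\le C/\delta,\qquad|D^2v_\delta|\le C/\delta^2 .$$
Three small parameters $\kappa,\delta,\sigma$ will be chosen in this order. The constants $c,C$, and those implicit in $O(\cdot)$, are independent of all three. Constants $C_\kappa$ may depend on $\kappa$, but not on $\delta$ or $\sigma$.

*Step 1: cells.* Put $h=\kappa^2\delta$. Tile the plane by closed regular hexagons $F$ of side $h$ and center $x_F$. Color them with $1,2,3$ so that adjacent cells have different colors.

A cell is *active* if it meets the closed $2\delta$-neighborhood of $\Sigma$. A side is active if it belongs to an active cell. Any two active cells are joined by a chain of adjacent active cells. For active $F$, let $P_F$ be the union of $F$ and its six neighbors, and let $U=\bigcup P_F$. For small $\delta$ we have $U\Subset\Omega$ and $|U|\le C\delta$.

Fix $c_1,c_2,c_3\in\mathbb R^2$ such that no three of the points $0,c_1,c_2,c_3$ are collinear, and no difference of two of them is normal to a side of the tiling. Let $c_F=c_k$ if $F$ is active with color $k$, and $c_F=0$ if $F$ is inactive. Define
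$$W_F=\nabla v_\delta(x_F)+\frac\kappa\delta\,c_F .$$
Then $W_F=0$ for inactive cells. For adjacent cells,
$$W_{F'}-W_F=\frac\kappa\delta\big(c_{F'}-c_F+O(\kappa)\big). \tag{3.2}$$

For an active side $F\cap F'$, let $e_{FF'}$ be a unit vector orthogonal to $W_{F'}-W_F$. By (3.2), for small $\kappa$ it makes an angle of at least $\vartheta$ with that side, where $\vartheta\in(0,\pi/4]$ is fixed. Also $c\kappa/\delta\le|W_{F'}-W_F|\le C\kappa/\delta$. If $F,F',F''$ are mutually adjacent and at most one is inactive, noncollinearity gives
$$|(W_{F'}-W_F)\cdot e_{F'F''}|\ge c\kappa/\delta. \tag{3.3}$$

*Step 2: gaps and bars.* Put $\eta=(\sin\vartheta)/100$. Let the *gap* $G$ be the closed $\eta h$-neighborhood of the union of the active sides, and let $B_F=F\setminus G$. Up to translation and scaling by $h$, there are only finitely many sets of the forms $B_F$, $P_F$, and $B_F\cup B_{F'}$ with $F,F'$ adjacent and inactive. Their interiors are connected Lipschitz domains, so (3.1) holds on them with a common constant.

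Take $\sigma$ with $\eta h/\sigma\in\mathbb N$, and let
$$Y=\{y\in[-\eta h,\eta h]:\ y/\sigma\in[0,\tfrac12]+\mathbb Z\},\qquad|Y|=\eta h .$$
The *bundle* with center $x_0$ and direction $e$ is the union of parallel bars
$$\{x_0+se+ye^\perp:\ |s|\le h/20,\ y\in Y\}.$$

Place a bundle with direction $e_{FF'}$ at the midpoint of each active side, and let $T$ be their union. On one side $F_0\cap F_0'$ of an active cell $F_0$, place an additional bundle $T_0$, centered at distance $h/4$ from the midpoint. Of the two directions making the angle $\pi/4$ with that side, choose its direction $e_0$ so that
$$m:=|Y|\,|(W_{F_0'}-W_{F_0})\cdot e_0|\ge c\kappa^3. \tag{3.4}$$

Each bundle lies in the open disc of radius $h/10$ about its center. These discs are disjoint, and in each of them $G$ is a straight strip. By the choice of $\eta$, the two ends $h/40\le|s|\le h/20$ of a bundle across $F\cap F'$ lie in $B_F$ and $B_{F'}$.

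*Step 3: the linkage has one degree of freedom.* Let $w$ be any smooth vector field. Put
$$\mathcal E=\int_{(U\setminus G)\cup T}|Ew| ,$$
and let $\mathcal E_F$ be the part of this integral over $P_F$. Then $\sum_F\mathcal E_F\le7\mathcal E$, where the sum runs over active cells. For each cell in $U$, let $\rho_F$ be a best $L^1(B_F)$ approximation of $w$ by a rigid motion.

Consider a bundle $T'$ with direction $e$ across a side $F\cap F'$. Along its bars $\partial_s(w\cdot e)=e\cdot(Ew)e$, while $\rho\cdot e$ is independent of $s$ for rigid $\rho$. Integrate from $-s$ to $s$, average over $s\in[h/40,h/20]$, and use (3.1). This gives
$$\int_Y|(\rho_{F'}-\rho_F)\cdot e|\,dy\le\int_{T'}|Ew|+C\int_{B_F\cup B_{F'}}|Ew| . \tag{3.5}$$
Here $(\rho_{F'}-\rho_F)\cdot e$ is affine in $y$, and its slope is, up to sign, the difference of the rotation rates. Moreover, $Y$ fills half of $[-\eta h,\eta h]$.

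Fix an active cell $F$, and let $F',F''\subset P_F$ be adjacent. We obtain the following estimates on $P_F$.

- If $F'\cap F''$ is active, then by (3.5) the rotation rates of $\rho_{F'}$ and $\rho_{F''}$ differ by $O(\mathcal E_F/h^2)$, and $(\rho_{F''}-\rho_{F'})\cdot e_{F'F''}=O(\mathcal E_F/h)$.
- If both cells are inactive, then (3.1) on $B_{F'}\cup B_{F''}$ gives $\rho_{F''}-\rho_{F'}=O(\mathcal E_F/h)$.

All sides of $F$ are active. Hence for each neighbor $F'$ there is a number $z'$ with
$$\rho_{F'}-\rho_F=z'(W_{F'}-W_F)+O(\mathcal E_F/h)\quad\text{on }P_F .$$
Let $F',F''$ be consecutive neighbors, with numbers $z',z''$. If their common side is active, the first estimate gives
$$(z''-z')\,(W_{F'}-W_F)\cdot e_{F'F''}=O(\mathcal E_F/h).$$
Otherwise $W_{F'}=W_{F''}=0$, and the second estimate gives $(z''-z')(W_{F'}-W_F)=O(\mathcal E_F/h)$. By (3.2) and (3.3), in both cases $|z''-z'|\,\kappa/\delta\le C\mathcal E_F/h$.

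Let $z_F$ be one of these six numbers, and put $\bar\rho_F=\rho_F-z_FW_F$. Then
$$\sup_{P_F}|\rho_{F'}-\bar\rho_F-z_FW_{F'}|\le C\mathcal E_F/h\qquad\text{for every cell }F'\subset P_F. \tag{3.6}$$

Now let $F,F'$ be adjacent active cells. Subtracting (3.6) for the two patches shows that
$$\bar\rho_F-\bar\rho_{F'}+(z_F-z_{F'})W_{F''}=O\big((\mathcal E_F+\mathcal E_{F'})/h\big)\qquad\text{for }F''\in\{F,F'\}.$$
This holds on $F\cup F'$, and hence on $P_F$, since the left-hand side is affine. Subtract the two cases, and use $h|W_{F'}-W_F|\ge c\kappa^3$ and $h|W_F|\le C$. We get
$$|z_F-z_{F'}|+h\sup_{P_F}|\bar\rho_F-\bar\rho_{F'}|\le C_\kappa(\mathcal E_F+\mathcal E_{F'}). \tag{3.7}$$

Put $z=z_{F_0}$. Sum (3.7) along a chain without repeated cells, and apply (3.5) and (3.6) to $T_0$. This yields
$$\max_F|z_F-z|\le C_\kappa\mathcal E,\qquad m|z|\le\int_{T_0}|Ew|+C\mathcal E. \tag{3.8}$$

*Step 4: the dual variables remain feasible.* For active $F$ choose smooth functions $\chi_F\ge0$, supported within distance $h/4$ of $F$, with $|\nabla\chi_F|\le C/h$. Choose them so that $\chi=\sum\chi_F\le1$, with $\chi=1$ on an open set $O$ containing $G$ and all active cells. Two distinct supports can meet only if the cells are adjacent. Let
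$$w_1=(1-\chi)w+\sum_F\chi_F\bar\rho_F,\qquad\text{so that}\qquad Ew_1=(1-\chi)Ew+\sum_F\nabla\chi_F\odot(\bar\rho_F-w).$$

We estimate the last sum. At a point of $O$ we have $\sum\nabla\chi_F=0$. So $w$ may be replaced by $\bar\rho_{F'}$ for any $F'$ with $\chi_{F'}\ne0$ at that point, and (3.7) applies. Outside $O$, the support of $\chi_F$ lies in sets $B_{F'}$ with $F'\subset P_F$ inactive. There $\|w-\bar\rho_F\|_{L^1(B_{F'})}\le Ch\mathcal E_F$ by (3.1) and (3.6). Consequently,
$$\int_\Omega\beta|Ew_1|\le\int_{\Omega\setminus G}\beta|Ew|+C_\kappa\mathcal E. \tag{3.9}$$

The remainder is
$$w-w_1=\sum_F\chi_F(w-\rho_F)+\sum_F\chi_F(z_F-z)W_F+z\sum_F\chi_FW_F .$$
Inequality (3.1) on $P_F$, followed by a comparison of rigid motions on $B_F$, gives $\|w-\rho_F\|_{L^1(P_F)}\le Ch\int_{P_F}|Ew|$. We also have $|W_F|\le C/\delta$, $|W_F-\nabla v_\delta|\le C\kappa/\delta$ on $P_F$, $\chi\nabla v_\delta=\nabla v_\delta$ and $|U|\le C\delta$. Together with (3.8), these facts give
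$$\|w-w_1-z\nabla v_\delta\|_{L^1}\le Ch\int_U|Ew|+C_\kappa\mathcal E+C\kappa|z| . \tag{3.10}$$

Put $\Lambda=\max_{p\in\mathcal P}|\langle p,v_\delta\rangle|\le C$. Let $p\in\mathcal P$, with $q,M$ as in Lemma 2.1. By (2.1),
$$\int_\Omega q\cdot w=\int_\Omega M:Ew_1+z\langle p,v_\delta\rangle+\int_\Omega q\cdot(w-w_1-z\nabla v_\delta).$$
By (3.8)–(3.10), the right-hand side is at most $\int_\Omega b|Ew|$, where
$$b=\beta\,\mathbf 1_{\Omega\setminus G}+C_\kappa\mathbf 1_{(U\setminus G)\cup T}+Ch\,\mathbf 1_U+\frac{\Lambda+C\kappa}{m}\,\mathbf 1_{T_0}.$$
The function $b$ depends neither on $w$ nor on the choice of $p$. Since $\langle p,u\rangle=\int q\cdot(\nabla u-w)+\int q\cdot w$, we have proved
$$\langle p,u\rangle\le\mathcal R_{\alpha,b}(u,w)\qquad\text{for all }p\in\mathcal P\text{ and all smooth }u,w. \tag{3.11}$$
By (3.4), $|b-\beta|\le C_\kappa\mathbf 1_U$. Hence
$$\|b-\beta\|_{L^r}\le C_\kappa\delta^{1/r}. \tag{3.12}$$

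*Step 5: the free motion is cheap.* Let $W$ be the mollification of $\sum_FW_F\mathbf 1_F$ by a nonnegative radial kernel of radius $\eta h$. Then $EW=0$ outside $G$. By (3.2) and $|U|\le C\delta$,
$$\|W-\nabla v_\delta\|_{L^1}\le C\kappa,\qquad h\|EW\|_{L^1}\le C\kappa. \tag{3.13}$$

In the disc around a bundle across $F\cap F'$ we have $W=W_F+\theta\,(W_{F'}-W_F)$, where $\theta$ increases from $0$ to $1$ as a function of the coordinate normal to the side. It follows that $e\cdot(EW)e=0$ on each bundle of $T$, and that $\int_{T_0}|e_0\cdot(EW)e_0|=m$.

We remove the other components of $EW$ from the bars. In each disc write
$$EW=\big(e\cdot(EW)e\big)\,e\otimes e+\xi\odot e^\perp ,$$
where $e$ is the direction of the bundle, $\xi$ is smooth and $|\xi|\le C|EW|$. Let $0\le\zeta\le1$ be a smooth cutoff supported in the disc and equal to one on the bundle. Fix a smooth $1$-periodic function $\psi$ with $\psi'=1$ on $[0,\frac12]$. Define
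$$W^\sigma=W-\sigma\,\psi(y/\sigma)\,\zeta\,\xi$$
in each disc, and $W^\sigma=W$ elsewhere.

Then $EW^\sigma=0$ outside $G$. As $\sigma\to0$ with $\kappa,\delta$ fixed, we have uniformly $W^\sigma\to W$ and $|EW^\sigma|\le C|EW|+o(1)$. On all bars, $|EW^\sigma|=|e\cdot(EW)e|+o(1)$. The definition of $b$ and (3.13) now give
$$\mathcal R_{\alpha,b}(v_\delta,W^\sigma)\le\Lambda+C\kappa+o(1). \tag{3.14}$$

Choose $\kappa$ so small that $C\kappa\le\varepsilon/4$ in (3.14). Next choose $\delta$ so that $\|v_\delta-v\|$ and the bound in (3.12) are at most $\varepsilon/2$. Then choose $\sigma$ so that the $o(1)$ term is at most $\varepsilon/4$. Set $v'=v_\delta$ and $w'=W^\sigma$.

Finally, $b$ is bounded, bounded away from zero, and continuous outside a closed null set. Its upper semicontinuous envelope on $\overline\Omega$ equals $b$ almost everywhere and is a decreasing limit of functions in $\mathcal W$. Each of these functions inherits (3.11). By dominated convergence, one of them is the required $\beta'$. ∎

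### 3.2. The Lower Semicontinuous Envelope

**Theorem 3.2.** *Let $f_i,g_i\in H$ be arbitrary, and let $\alpha,\beta\in\mathcal W$.*

1. *If $\alpha^k,\beta^k\in\mathcal W$ converge to $\alpha,\beta$ in $L^1(\Omega)$, then $\liminf_k\mathcal J(\alpha^k,\beta^k)\ge V(\alpha,\beta)$.*
2. *There are $\beta^k\in\mathcal W$, converging to $\beta$ in $L^r(\Omega)$ for every $r<\infty$, such that $\mathcal J(\alpha,\beta^k)\to V(\alpha,\beta)$.*

*Thus, for $1\le r<\infty$, the lower semicontinuous envelope of $\mathcal J$ on $\mathcal W\times\mathcal W$ in the $L^r\times L^r$ topology is the convex function $V$. In particular, (1.1) holds.*

*Proof.* For the first claim, pass to a subsequence realizing the lower limit, and let $p^k$ be the vector of residuals. By (2.6) we may assume that $p^k\rightharpoonup p$ and $\Gamma(p^k)\to X$. Then $(p,X)\in\mathcal F$ and $\mathcal J(\alpha^k,\beta^k)\to\ell(p,X)$. Passing to the limit in $\langle p_i^k,u\rangle\le\mathcal R_{\alpha^k,\beta^k}(u,w)$ gives $p_i\in K_{\alpha,\beta}$.

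For the second claim, we first consider arbitrary $p_1,\dots,p_N\in K_{\alpha,\beta}$. Put
$$u_i=f_i-p_i,\qquad\gamma_i(p)=\max_j|\langle p_j,u_i\rangle|-\langle p_i,u_i\rangle .$$
We show that for any $\varepsilon>0$ and $r<\infty$ there is $\beta'\in\mathcal W$ with
$$\|\beta'-\beta\|_{L^r}\le\varepsilon,\qquad\|S_{\alpha,\beta'}f_i-u_i\|^2\le2\gamma_i(p)+\varepsilon\quad\text{for all }i. \tag{3.15}$$

Apply Proposition 3.1 successively with $v=u_1,\dots,u_N$, always with $\mathcal P=\{p_1,\dots,p_N\}$ and with the weight produced by the preceding step. Step $i$ produces a smooth pair $(v_i,w_i)$. Later steps change its cost by at most $\|Ew_i\|_{L^\infty}$ times the $L^1$ change of the weight.

Given $\tau>0$, choose the successive tolerances small enough. The final weight $\beta'$ then satisfies $\|\beta'-\beta\|_{L^r}\le\tau$ and $\mathcal P\subset K_{\alpha,\beta'}$, and
$$\|v_i-u_i\|\le\tau,\qquad\mathrm{TGV}_{\alpha,\beta'}(v_i)\le\max_j|\langle p_j,v_i\rangle|+\tau .$$
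Now (2.4) gives $\frac12\|S_{\alpha,\beta'}f_i-v_i\|^2\le\gamma_i(p)+O(\tau)$, and (3.15) follows.

Next let $(p,X)$ solve (2.5), and write $X-\Gamma(p)=\Theta\Theta^\top$ with $\Theta\in\mathbb R^{N\times N}$. We realize this defect by oscillations. Choose $\zeta_1,\dots,\zeta_N\in C_c^\infty(\Omega)$ with disjoint supports and $\|\zeta_l\|^2=2$. Let
$$M_l^k=k^{-2}\zeta_l(x)\cos(kx_1)\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\omega_l^k=\operatorname{div}^2M_l^k .$$
Both $M_l^k$ and $\operatorname{div}M_l^k$ tend to zero uniformly, while $\omega_l^k\rightharpoonup0$ and $\langle\omega_l^k,\omega_{l'}^k\rangle\to\delta_{ll'}$. By Lemma 2.1 there are numbers $t_k\to1$ such that
$$p_i^k=t_k\Big(p_i+\sum_l\Theta_{il}\,\omega_l^k\Big)\in K_{\alpha,\beta}.$$

We have $p^k\rightharpoonup p$ and $\Gamma(p^k)\to X$. Since $(p,X)\in\mathcal F$, it follows that
$$\gamma_i(p^k)\to0,\qquad\frac12\sum_i\|f_i-p_i^k-g_i\|^2\to\ell(p,X)=V(\alpha,\beta).$$
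Applying (3.15) to $p^k$ with $r=k$ and $\varepsilon=1/k$ gives the weights $\beta^k$. Inequality (1.1) follows because $V$ is convex and $V\le\mathcal J$. ∎

## 4. Global Optimality Conditions

We allow penalties on the weights. Fix $1\le r<\infty$. Let $\Psi_1:\mathcal W\to\mathbb R\cup\{+\infty\}$ be convex, and let $\Psi_2:\mathcal W\to\mathbb R$ be convex and continuous in $L^r$. This covers, for example, box constraints and an $H^1$ penalty on $\alpha$, together with an $L^2$ penalty on $\beta$. Let $\|\cdot\|_*$ be any norm on the span of $\operatorname{dom}\Psi_1$.

**Theorem 4.1.** *Let $\Phi(\alpha,\beta)=\mathcal J(\alpha,\beta)+\Psi_1(\alpha)+\Psi_2(\beta)$. Every local minimizer of $\Phi$ on $\operatorname{dom}\Psi_1\times\mathcal W$, with respect to the norm $\|\alpha\|_*+\|\beta\|_{L^r}$, is a global minimizer.*

*Proof.* Let $(\alpha_0,\beta_0)$ be a local minimizer and $(\alpha_1,\beta_1)$ any competitor. Take $t>0$ small and $\beta^k\to\beta_t$ as in (1.1). For large $k$, the pair $(\alpha_t,\beta^k)$ lies in the neighborhood of minimality. Hence
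$$\Phi(\alpha_0,\beta_0)\le\lim_k\Phi(\alpha_t,\beta^k)\le(1-t)\Phi(\alpha_0,\beta_0)+t\,\Phi(\alpha_1,\beta_1).\qquad∎$$

Without penalties, the weights can be eliminated altogether. Consider
$$V_*=\min\{\ell(p,X):\ (p,X)\in\mathcal F\}. \tag{4.1}$$
Projecting each $p_i$ onto $\operatorname{span}\{\Pi f_j,\Pi g_j:1\le j\le N\}$ preserves feasibility and the objective. Let $P$ be the coordinate matrix of $(p_1,\dots,p_N)$ in an orthonormal basis of this span. Then $X\succeq\Gamma(p)$ becomes
$$\begin{pmatrix}X&P^\top\\P&I\end{pmatrix}\succeq0 .$$
Thus (4.1) is a semidefinite program with one matrix inequality of order at most $3N$ and at most $2N^2$ linear inequalities. Its data are determined by scalar products of the training images and their affine parts.

**Theorem 4.2.** *The infimum in (2.3) equals $V_*$.*

*Assume in addition that $\Pi f_1,\dots,\Pi f_N$ are linearly independent. Let $\alpha,\beta\in\mathcal W$, $u_i=S_{\alpha,\beta}f_i$ and $p_i=f_i-u_i$. The following are equivalent.*

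1. *$(\alpha,\beta)$ is a local minimizer of (2.3) in $L^\infty\times L^r$ for some $1\le r<\infty$.*
2. *$(\alpha,\beta)$ is a global minimizer of (2.3).*
3. *There is a matrix $A\in\mathbb R^{N\times N}$ such that*
$$\Pi(u_i-g_i)=\sum_j\big(A_{ij}\,p_j-A_{ji}\,\Pi u_j\big)\quad\text{for all }i, \tag{4.2a}$$
$$A_{ii}\ge\sum_{j\ne i}|A_{ij}|\quad\text{for all }i,\qquad\sum_{i,j}A_{ij}\langle u_i,p_j\rangle=0, \tag{4.2b}$$
$$I+A+A^\top\succeq0. \tag{4.2c}$$

*Proof.* We have $\mathcal J\ge V\ge V_*$. By (2.2) and (2.6), $V(\alpha,\beta)=V_*$ whenever $\alpha,\beta\ge c_\Omega\max_i\|f_i\|$. Theorem 3.2 therefore gives $\inf\mathcal J=V_*$.

Statements 1 and 2 are equivalent by Theorem 4.1. Statement 2 holds exactly when $(p,\Gamma(p))$ solves (4.1), so it remains to write the optimality conditions of that program.

Put $Z_{ij}=\langle p_j,f_i\rangle-X_{ij}$. The linear constraints of (4.1) say that $Z$ belongs to the cone $\{Z:\ Z_{ii}\ge|Z_{ij}|\text{ for all }i,j\}$. Its dual cone is described by the inequalities in (4.2b).

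Let $f_1^*,\dots,f_N^*\in H_0$ be biorthogonal to $\Pi f_1,\dots,\Pi f_N$. At the point $(tf^*,\Gamma(tf^*))$ we have $Z=tI-O(t^2)$, which is interior to the cone for small $t>0$. So Slater's condition holds. A feasible point is therefore optimal if and only if, for some $A$ in the dual cone, it satisfies $A:Z=0$ and minimizes $\ell-A:Z$ over $\{X\succeq\Gamma(p)\}$.

This Lagrangian depends on $X$ through $\frac12(I+A+A^\top):X$. It is unbounded below unless (4.2c) holds. If (4.2c) holds, the choice $X=\Gamma(p)$ is optimal and leaves a convex quadratic function of $p\in H_0^N$. Its stationarity equation is (4.2a). ∎

**Remark 4.3.** The restriction $r<\infty$ is sharp. Take $N=1$ and $g_1=f_1$ not affine, so that $V_*=0$. By (2.2), $S_{\alpha,\beta}f_1$ is the affine part of $f_1$ for all sufficiently large weights. Large constant weights are thus local minimizers in $L^\infty\times L^\infty$ that are not global.

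### 4.1. Case with a Single Training Pair

For $N=1$ the choice $X=\|p\|^2$ is optimal in (4.1), and $p$ ranges over the ball in $H_0$ with diameter $[0,\Pi f]$. Hence
$$\inf_{\alpha,\beta}\mathcal J=\frac12\|(I-\Pi)(f-g)\|^2+\frac12\Big(\big\|\Pi\big(g-\tfrac12f\big)\big\|-\tfrac12\|\Pi f\|\Big)_+^2 .$$
If $f$ is not affine, (4.2b) forces $A=0$ or $\mathrm{TGV}_{\alpha,\beta}(u)=0$. So at every local minimizer in the sense of Theorem 4.2, the reconstruction either equals the clean image up to an affine function, or is itself affine. In particular, the infimum need not be attained.

## 5. Bilevel Total Variation

For $\alpha\in\mathcal W$ let $\mathrm{TV}_\alpha(u)=\int_\Omega\alpha\,d|Du|$, and let $S_\alpha f$ minimize $\frac12\|u-f\|^2+\mathrm{TV}_\alpha(u)$. There is now no auxiliary field from which to build a linkage, and the maximum principle imposes further constraints. For one image we can identify all of them.

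Let $\mathcal M$ be the cone of nondecreasing Lipschitz functions $\varphi:\mathbb R\to\mathbb R$, and put
$$\mathcal T(f)=\{u\in H:\ \langle f-u,\varphi(u)\rangle\ge0\ \text{ for all }\varphi\in\mathcal M\}.$$
Equivalently, $u\in\mathcal T(f)$ if $\int_\Omega(f-u)=0$ and $\int_{\{u>s\}}(f-u)\ge0$ for all $s$.

**Theorem 5.1.** *For every $f\in H$, the closure of $\{S_\alpha f:\alpha\in\mathcal W\}$ in $H$ is $\mathcal T(f)$.*

*Proof.* Let $u=S_\alpha f$, and let $\varphi\in\mathcal M$ be $1$-Lipschitz. Then $s\mapsto s-\varphi(s)$ is $1$-Lipschitz, so $\mathrm{TV}_\alpha(u-\varphi(u))\le\mathrm{TV}_\alpha(u)$. Since $f-u\in\partial\mathrm{TV}_\alpha(u)$, we get $\langle f-u,\varphi(u)\rangle\ge0$. The set $\mathcal T(f)$ is closed, which proves one inclusion.

Conversely, let $u\in\mathcal T(f)$ and $p=f-u$. Since $S_\alpha$ is nonexpansive, it suffices to approximate $(u,p)$ in $H\times H$ by pairs $(u',p'')$ with $p''\in\partial\mathrm{TV}_\alpha(u')$ for some $\alpha\in\mathcal W$.

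Approximate $u$ by $\bar u=\sum_{k=0}^nc_k\mathbf 1_{A_k}$, where $c_0<\dots<c_n$ and the sets $A_k=\{s_k<u\le s_{k+1}\}$ have positive measure and partition $\Omega$. Given $\tau>0$, Vitali's theorem provides finitely many disjoint closed discs in $\Omega$, labelled $0,\dots,n$, such that the union of those labelled $k$ differs from $A_k$ by measure at most $\tau$.

Join the discs labelled $n$ into a tree by arcs avoiding the other discs, and thicken the result to a smooth Jordan domain $O_n$. Repeat with $\overline O_n$ and the discs labelled $n-1$, and continue down to the label $1$. This is possible because removing finitely many disjoint closed Jordan domains does not disconnect $\Omega$. We obtain
$$\Omega=O_0\Supset O_1\Supset\dots\Supset O_n,\qquad O_{n+1}:=\emptyset ,$$
where each $\Omega_k=O_k\setminus\overline O_{k+1}$ is connected and contains the discs labelled $k$. Thus $u'=\sum c_k\mathbf 1_{\Omega_k}\to\bar u$ as $\tau\to0$.

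Fix a small $t>0$ and put $p'=p+t\big(u'-|\Omega|^{-1}\int_\Omega u'\big)$. For $1\le k\le n$ we have $\int_{\{u>s_k\}}p\ge0$, and the mean of $\bar u$ on $\{u>s_k\}$ exceeds its mean on $\Omega$. Hence $m_k=\int_{O_k}p'>0$ for small $\tau$.

Choose $q_0\in C_c^\infty(\Omega;\mathbb R^2)$ with $q_0=m_k\nu_k/\mathcal H^1(\partial O_k)$ on $\partial O_k$ for $1\le k\le n$, where $\nu_k$ is the inner normal. Then $p'+\operatorname{div}q_0$ has mean zero on each $\Omega_k$. On a connected open set, divergences of test fields are dense among the $L^2$ functions of mean zero. So we can add to $q_0$ a test field supported in $\bigcup\Omega_k$ and obtain a field $q$ for which $p''=-\operatorname{div}q$ is arbitrarily close to $p'$.

Set $\alpha=|q|+\operatorname{dist}(\cdot,\bigcup_{k\ge1}\partial O_k)$, or $\alpha=|q|+1$ if $n=0$. Then $\alpha\in\mathcal W$, $|q|\le\alpha$, and
$$\langle p'',u'\rangle=\sum_{k=1}^n(c_k-c_{k-1})m_k=\mathrm{TV}_\alpha(u').$$
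Therefore $p''\in\partial\mathrm{TV}_\alpha(u')$. ∎

The constraints defining $\mathcal T(f)$ are linear in the joint distribution of $(x,u(x))$. This leads to a concave dual problem whose unknown is a function of one variable.

**Theorem 5.2.** *Let $f,g\in L^\infty(\Omega)$ and $I=[\operatorname{ess\,inf}f,\operatorname{ess\,sup}f]$. Then*
$$\inf_{\alpha\in\mathcal W}\frac12\|S_\alpha f-g\|^2=\sup_{\varphi\in\mathcal M}\int_\Omega\min_{s\in I}\Big[\frac12(s-g(x))^2-\varphi(s)\big(f(x)-s\big)\Big]dx. \tag{5.1}$$

*Proof.* Testing with $(s-\max I)_+$ and $-(\min I-s)_+$ shows that every $u\in\mathcal T(f)$ takes values in $I$. The inequality "$\ge$" then follows from the definition of $\mathcal T(f)$.

Let $D$ be the right-hand side of (5.1). Let $\mathcal Y$ be the set of positive measures on $\overline\Omega\times I$ whose first marginal is Lebesgue measure. It is convex and weakly-$*$ compact. The functional
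$$(\nu,\varphi)\mapsto\int\Big[\frac12(s-g)^2-\varphi(s)(f-s)\Big]d\nu$$
is affine in each variable, and continuous in $\varphi$ for uniform convergence on $I$. It is also continuous on $\mathcal Y$, because the first marginal is fixed and $f,g$ can be approximated in $L^2$ by continuous functions. Its minimum over $\nu$ is the integral in (5.1).

By the minimax theorem [19], there is $\nu\in\mathcal Y$ with
$$\int\tfrac12(s-g)^2\,d\nu=D,\qquad\int\varphi(s)(f-s)\,d\nu\ge0\quad\text{for all }\varphi\in\mathcal M .$$

Partition $I$ into consecutive intervals $I_k$ of length at most $\tau$, and discard those with $\nu(\Omega\times I_k)=0$. Lyapunov's theorem, in the form of [12], replaces a measurable partition of unity by a partition into sets while preserving finitely many integrals. It gives a partition $(A_k)$ of $\Omega$ with
$$\int_{A_k}(1,f,g)\,dx=\int_{\Omega\times I_k}(1,f,g)\,d\nu .$$

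Let $c_k$ be the $\nu$-mean of $s$ on $\Omega\times I_k$, and let $u=\sum c_k\mathbf 1_{A_k}$. Then $\int_{A_k}(f-u)\,dx=\int_{\Omega\times I_k}(f-s)\,d\nu$. These numbers sum to zero, and their sums over $k\ge k_0$ are nonnegative. Hence $u\in\mathcal T(f)$. Moreover $\frac12\|u-g\|^2=D+O(\tau)$. Theorem 5.1 completes the proof. ∎

### 5.1. Remark on the Finite-Dimensional Case

The last two proofs use the freedom to split regions arbitrarily. A pixel cannot be split, and this makes the discrete problem hard.

On an $n_1\times n_2$ grid, let
$$(\mathbb Ku)_{k,l}=(u_{k,l+1}-u_{k,l},\ u_{k+1,l}-u_{k,l}),\qquad k<n_1,\ l<n_2 .$$
For pixelwise weights $\alpha\ge0$, let $u(\alpha)$ minimize $\frac12|u-f|^2+\sum_i\alpha_i|(\mathbb Ku)_i|$. This is the lower-level problem of [7] with scale-dependent parameter.

**Theorem 5.3.** *Given integer images $f,g$ and a rational number $D$, it is NP-hard to decide whether there is $\alpha\ge0$ with $\frac12|u(\alpha)-g|^2\le D$.*

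*Proof.* An image $u$ equals some $u(\alpha)$ if and only if $f-u=\mathbb K^\top q$, where $q_i$ is a nonnegative multiple of $(\mathbb Ku)_i$ whenever $(\mathbb Ku)_i\ne0$. Indeed, one can then take $\alpha_i=|q_i|$.

We view $q$ as a flow on the grid edges with net outflow $f-u$. It is unrestricted on *flat* stencils, where $(\mathbb Ku)_i=0$, and it runs downhill elsewhere. Thus every edge contributes a nonnegative term to $(f-u)\cdot u_+=q\cdot\mathbb Ku_+$. For each pixel $x$ put
$$L_x(s)=\tfrac12(s-g_x)^2-\tfrac32s_+(f_x-s),\qquad D=\sum_x\min_{s\in\mathbb R}L_x(s).$$
Then $\frac12|u(\alpha)-g|^2\ge D$. Equality holds if and only if each $u_x$ minimizes $L_x$ and no flow crosses an edge along which $u_+$ changes.

We reduce from PARTITION [14]. Let $a_1,\dots,a_n$ be positive integers, which we may take to be even, and let $b=\sum a_j$. Use $3n$ rows and $7$ columns, with the following data.

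| Pixels | $f$ | $g$ | Minimizers of $L_x$ |
|---|---|---|---|
| switches $(3j-2,3)$ and $(3j-2,5)$ | $4a_j$ | $-2a_j$ | $-2a_j$ (low), $a_j$ (high) |
| collector $(3j-2,4)$ | $-2a_j$ | $7a_j$ | $a_j$ |
| rows $3j-1,3j$ of columns $3,4$ | $a_j$ | $5a_j/2$ | $a_j$ |
| sinks $(1,1)$ and $(1,6)$ | $-6b$ | $-3b$ | $-3b$ |
| all others | $-3b$ | $-3b$ | $-3b$ |

The last column follows from $L_x(s)=2s^2-(g_x+\frac32f_x)s+\frac12g_x^2$ for $s\ge0$. At these values, the residual $f-u$ is $6a_j$ at a low switch, $3a_j$ at a high switch, $-3a_j$ at a collector, $-3b$ at a sink, and zero elsewhere.

Suppose that $D$ is attained. All pixels of column $4$ are positive, so no flow enters or leaves the set of negative pixels to its left. The residuals on this set sum to zero. Hence $\sum_{j\in J}6a_j=3b$, where $J$ indexes the low left switches. So $J$ is a partition.

Conversely, let $\sum_{j\in J}a_j=b/2$. For $j\in J$ make the left switch low and the right one high. For $j\notin J$ do the opposite. We construct the flow.

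- A high switch sends $3a_j$ to its collector through the flat stencil at $(3j-2,3)$ or $(3j-2,4)$.
- A low left switch sends $6a_j$ downhill to $(3j-2,2)$. The stencil at that pixel has zero vertical difference, so this is admissible.
- A low right switch sends $3a_j$ downhill to each of $(3j-2,6)$ and $(3j-1,5)$. The two differences in its stencil are equal, so this is admissible.

The flat stencils in columns $1$ and $6$ and at the pixels $(3j-1,5)$ carry the flow from the low switches to the sinks. Each sink receives $3b$. No flow crosses an edge along which $u_+$ changes, so $D$ is attained. ∎

## 6. Conclusions and Perspectives

In function space, the training loss of TGV with spatially dependent weights becomes convex after taking its lower semicontinuous envelope in a strong topology. This rules out nonglobal local minimizers, yields a computable optimal value, and gives optimality conditions that are both necessary and sufficient. The improving perturbations vary on very fine scales. This may bear on the strongly oscillating learned weights discussed in [5].

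The results concern quadratic fidelity and loss terms. The construction needs $\beta$ to take very small and very large values on a thin set, so it does not cover box constraints or derivative penalties on $\beta$. For TV we have treated a single training pair, and we do not claim that local minimizers are global. Theorem 5.3 establishes weak NP-hardness and does not exclude efficient approximation.

The inequalities behind (4.1) and (5.1) also hold on pixel grids. There they provide lower bounds against which stationary points of the MPCC formulation can be compared. The size of the remaining gap at a given resolution is a natural next question.

## References

[1] K. Bredies and M. Holler, *Regularization of linear inverse problems with total generalized variation*, J. Inverse Ill-Posed Probl., 22 (2014).

[2] K. Bredies, K. Kunisch, and T. Pock, *Total generalized variation*, SIAM J. Imaging Sci., 3 (2010).

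[3] M. Camar-Eddine and P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal., 170 (2003).

[4] C. Chung, J. C. De los Reyes, and C.-B. Schönlieb, *Learning optimal spatially-dependent regularization parameters in total variation image restoration*, arXiv:1603.09155.

[5] E. Davoli, R. Ferreira, I. Fonseca, and J. A. Iglesias, *Dyadic partition-based training schemes for TV/TGV denoising*, arXiv:2305.07150.

[6] E. Davoli, R. Ferreira, C. Kreisbeck, and H. Schönberger, *Structural changes in nonlocal denoising models arising through bi-level parameter learning*, arXiv:2209.06256.

[7] J. C. De los Reyes, *Bilevel imaging learning problems as mathematical programs with complementarity constraints: reformulation and theory*, arXiv preprint, 2021.

[8] J. C. De los Reyes and C.-B. Schönlieb, *Image denoising: learning the noise model via nonsmooth PDE-constrained optimization*, Inverse Probl. Imaging, 7 (2013).

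[9] J. C. De los Reyes, C.-B. Schönlieb, and T. Valkonen, *Bilevel parameter learning for higher-order total variation regularisation models*, J. Math. Imaging Vision, 57 (2017).

[10] J. C. De los Reyes and D. Villacís, *Optimality conditions for bilevel imaging learning problems with total variation regularization*, arXiv:2107.08100.

[11] Y. Drori and M. Teboulle, *Performance of first-order methods for smooth convex minimization: a novel approach*, Math. Program., 145 (2014).

[12] A. Dvoretzky, A. Wald, and J. Wolfowitz, *Relations among certain ranges of vector measures*, Pacific J. Math., 1 (1951).

[13] M. Hintermüller, K. Papafitsoros, C. N. Rautenberg, and H. Sun, *Dualization and automatic distributed parameter selection of total generalized variation via bilevel optimization*, arXiv:2002.05614.

[14] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, 1972.

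[15] A. Kolotilin, R. Corrao, and A. Wolitzky, *Persuasion and matching: optimal productive transport*, J. Polit. Econ., 133 (2025).

[16] K. Kunisch and T. Pock, *A bilevel optimization approach for parameter learning in variational models*, SIAM J. Imaging Sci., 6 (2013).

[17] G. W. Milton and A. V. Cherkaev, *Which elasticity tensors are realizable?*, J. Eng. Mater. Technol., 117 (1995).

[18] V. Pagliari, K. Papafitsoros, B. Raiţă, and A. Vikelis, *Bilevel training schemes in imaging for total-variation-type functionals with convex integrands*, arXiv:2112.10682.

[19] M. Sion, *On general minimax theorems*, Pacific J. Math., 8 (1958).

[20] R. Temam, *Mathematical Problems in Plasticity*, Gauthier-Villars, 1985.
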